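# A Short Proof of the Gradient Formula Behind Pontryagin's Principle for Some Probabilistic Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the main theorem of van Ackooij, Henrion and Zidani on the continuous differentiability of probability functions on a Banach space. The hypotheses are theirs: an elliptical distribution with continuous generator, and a continuously differentiable constraint that is convex in the random variable, holds strictly at the centre of the distribution and satisfies a growth condition. The proof consists of one continuity lemma and a substitution in a one-dimensional integral. It uses neither the implicit function theorem nor the radial probability function. We then deduce their Pontryagin principle for linear systems, under a moment condition on the running cost. An example shows that this condition, absent from the original statement, cannot simply be omitted.

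**Keywords** Probability functions · Elliptical distributions · Spherical-radial decomposition · Pontryagin maximum principle

**Mathematics Subject Classification** 90C15 · 49K27 · 49K45

## 1 Introduction

In many engineering and energy applications, a decision must be fixed before the random data of the system become known. A natural measure of its quality is the probability that the system meets its specifications. This leads to probability functions

$$\varphi(x):=\mathbb P[g(x,\xi)\le 0], \tag{1}$$

where $x$ is the decision and $\xi$ is a random vector; see [15] for the classical theory. Optimality conditions require the derivative of $\varphi$. Formulae involving surface integrals have long been available [16]. However, if the set $\{z: g(x,z)\le0\}$ is unbounded, $\varphi$ may fail to be differentiable even for smooth data [1].

For $g$ convex in $z$ and subject to a growth condition, van Ackooij and Henrion [1] expressed the gradient as an integral over the unit sphere in the Gaussian case. Later work covers elliptical laws [2], Gaussian laws with decisions in separable reflexive spaces [10], more general densities [3] and Gaussian mixtures [7]. Van Ackooij, Henrion and Zidani established the formula for elliptical laws and an arbitrary Banach space of decisions. This is the main result of their paper [4, Theorem 3.3], and they derive a Pontryagin principle from it [4, Theorem 4.3]. Recent developments concern Lipschitz continuity of the gradient [5] and pointwise state constraints [6].

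The proofs in [1, 4, 7, 10] share one plan. They write $\varphi(x)$ as the average, over directions $w$, of the probability $e(x,w)$ of success along a ray. They compute the derivative or subdifferential of $e(\cdot,w)$ and then pass it through the integral. The difficulty is that, as $x$ moves, the point where a ray leaves the feasible set may escape to infinity. In [4], this plan requires the continuity of $e$, the implicit function theorem for rays that leave the set, a tail estimate, a separate differentiability proof for rays that do not, the matching of the two cases, and differentiation under the integral sign.

The purpose of this paper is to show that $e$ is not needed. We smooth the indicator in (1) and vary $x$ at a *fixed realization* of $\xi$, where nothing is singular. We integrate along rays only at a *fixed decision*, where a ray that never leaves the feasible set contributes zero. This yields an exact formula for $\varphi(x+h)-\varphi(x)$, from which the theorem is read off. Of the six steps above only the tail estimate remains, supported by a two-line proof that the exit radius is continuous. No result on probability functions is quoted.

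The ingredients have precedents. The convexity inequality (9) and the tail estimate (12) are those of [1, 4], and are proved again here. The first equivalence in (11) is used in [7], at level zero, to prove measurability. Smoothing the indicator is a standard approximation device [9, 14], and combining it with the coarea formula is a classical way to compute integrals over level sets. Related uses of the level of $g$ as a variable appear in sensitivity estimation [8, 11, 12]. Our contribution is the observation that, carried out along rays, this calculation proves the whole of [4, Theorem 3.3], unbounded feasible sets included.

Section 2 sets up the control problem. Section 3, which can be read on its own, proves the main theorem. Section 4 derives the Pontryagin principle and explains why one integrability hypothesis of [4, Theorem 4.3] has to be strengthened.

## 2 Formulation of the Problem

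Derivatives are Fréchet derivatives, $X'$ is the dual of a Banach space $X$, and $C$ is a constant that may change from line to line. Let $\mathbb H$ and $\mathbb U$ be Hilbert spaces, $U\subset\mathbb U$ a nonempty closed convex set, and $T>0$. We put $L^2:=L^2([0,T];\mathbb U)$ and

$$\mathcal U:=\{\boldsymbol u\in L^2:\ \boldsymbol u(t)\in U\text{ a.e.}\}.$$

For $\boldsymbol u\in L^2$ and $z\in\mathbb R^n$, let $\mathcal G(\boldsymbol u,z)$ be the mild solution of

$$\dot{\mathbf x}(t)=A\mathbf x(t)+B(z)\boldsymbol u(t)+E(t,z),\qquad \mathbf x(0)=x_0\in\mathbb H. \tag{2}$$

The following assumption covers the systems considered in [4].

**(H$_S$)** The operator $A$ generates a strongly continuous analytic semigroup on $\mathbb H$. We have $B(z)=B_0+B_1(z)$ and $E(t,z)=E_0(t)+E_1(t,z)$, with $B_1$ and $E_1(t,\cdot)$ linear and $E:[0,T]\times\mathbb R^n\to\mathbb H$ continuous. Moreover, one of the following holds.

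- (a) Both spaces are finite dimensional, and $A$ and $B(z)$ are matrices. In this case we set $\beta=0$.
- (b) Zero lies in the resolvent set of $A$. For some $\beta\in[0,\frac12)$, the power $(-A)^\beta$ is defined, $\|(-A)^\beta e^{At}\|\le Ct^{-\beta}$ on $(0,T]$ (see [13]), and the possibly unbounded operators $B(z)$ satisfy $(-A)^{-\beta}B(z)\in\mathcal L(\mathbb U,\mathbb H)$.

In both cases $K_z(t):=e^{At}B(z)\in\mathcal L(\mathbb U,\mathbb H)$ is affine in $z$, continuous in $t\in(0,T]$, and of norm at most $C(1+\|z\|)t^{-\beta}$. This bound is square integrable in $t$. Hence

$$\mathcal G(\boldsymbol u,z)=\mathcal G(0,z)+\Lambda_z\boldsymbol u,\qquad (\Lambda_z\boldsymbol u)(t):=\int_0^tK_z(t-s)\boldsymbol u(s)\,ds, \tag{3}$$

where $\Lambda_z:L^2\to C([0,T];\mathbb H)$ has norm at most $C(1+\|z\|)$. Both $\mathcal G(0,z)$ and $\Lambda_z$ are affine in $z$, so $\mathcal G$ is continuously differentiable jointly in $(\boldsymbol u,z)$.

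Let $\xi$ be an $n$-dimensional random vector on a complete probability space $(\Omega,\mathcal F,\mathbb P)$. The costs are subject to two assumptions.

**(H$_\Psi$)** The function $\Psi:\mathbb H\to\mathbb R$ is convex and continuously differentiable.

**(H$_\ell$)** The function $\ell:[0,T]\times\mathbb H\times\mathbb U\times\Omega\to\mathbb R$ is measurable in $\omega$, continuous in $(t,x,u)$ and continuously differentiable in $(x,u)$. For some $m\ge1$ and some integrable random variable $C_\ell\ge0$,

$$|\ell|\le C_\ell(\omega)(1+\|x\|^m)(1+\|u\|^2),\qquad \|\ell_x\|+\|\ell_u\|\le C_\ell(\omega)(1+\|x\|^{m-1})(1+\|u\|).$$

With $G(\boldsymbol u,z):=\Psi(\mathcal G(\boldsymbol u,z)(T))$, the control problem is

$$\text{maximize }\ \mathcal J_1(\boldsymbol u)+\mathcal J_2(\boldsymbol u)\ \text{ over }\boldsymbol u\in\mathcal U, \tag{4}$$

where

$$\mathcal J_1(\boldsymbol u):=\mathbb P[G(\boldsymbol u,\xi)\le0],\qquad \mathcal J_2(\boldsymbol u):=\mathbb E\int_0^T\ell\big(t,\mathcal G(\boldsymbol u,\xi)(t),\boldsymbol u(t),\cdot\big)\,dt.$$

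## 3 Increments and Derivatives of Probability Functions

Throughout this section $X$ is a Banach space, $g:X\times\mathbb R^n\to\mathbb R$ is continuously differentiable and convex in its second argument, and $\varphi$ is given by (1).

### 3.1 Elliptical Distributions and the Growth Condition

**Definition 3.1** Let $\mu\in\mathbb R^n$, let $\Sigma$ be a positive definite matrix, and let $\mathrm k:\mathbb R_+\to\mathbb R_+$. We write $\xi\sim\mathcal E(\mu,\Sigma,\mathrm k)$ if $\xi$ has a density proportional to $\mathrm k\big((z-\mu)^T\Sigma^{-1}(z-\mu)\big)$. The function $\mathrm k$ is called the generator.

Fix a factorization $\Sigma=LL^T$ with $L$ square, and let $\nu$ be the uniform probability measure on the unit sphere $\mathbb S^{n-1}$. Polar coordinates give

$$\mathbb E[b(\xi)]=\int_{\mathbb S^{n-1}}\int_0^\infty b(\mu+rLw)\,\tilde f(r)\,dr\,d\nu(w),\qquad \tilde f(r):=\tilde c\,r^{n-1}\mathrm k(r^2). \tag{5}$$

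Here $\tilde c$ is a normalizing constant, and $b$ is any Borel function such that $b\ge0$ or $b(\xi)$ is integrable.

**Definition 3.2** ([4, Definition 3.2]) The *distribution-adapted growth condition* holds for $g$ at $\bar x$ if, for some $c>0$ and some nondecreasing $\psi:\mathbb R_+\to\mathbb R_+$,

$$\lim_{r\to\infty}r^n\mathrm k(r^2)\psi(\delta r)=0\quad\text{for all }\delta\ge0, \tag{6}$$

$$\|D_xg(x,z)\|_{X'}\le c\,\psi(\|z\|)\quad\text{whenever }\|x-\bar x\|\le c^{-1}\text{ and }\|z\|\ge c. \tag{7}$$

### 3.2 Continuity of the Spherical Integrand

In this subsection we assume that $\xi\sim\mathcal E(\mu,\Sigma,\mathrm k)$ with $\mathrm k$ continuous, that $g(\bar x,\mu)<0$, and that the growth condition holds at $\bar x$. Choose $\kappa>0$ and an open ball $\mathcal V$ centred at $\bar x$, of radius at most $c^{-1}$, on which $g(\cdot,\mu)\le-\kappa$.

For $(x,w,s)$ in $M:=\mathcal V\times\mathbb S^{n-1}\times[0,\infty)$, define the restriction of $g$ to a ray and the radius at level $s$ by

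$$g_{x,w}(r):=g(x,\mu+rLw),\qquad \rho(x,w,s):=\sup\{r\ge0:\ g_{x,w}(r)\le s\}\in(0,\infty]. \tag{8}$$

Convexity gives

$$r\,g_{x,w}'(r)\ \ge\ g_{x,w}(r)-g_{x,w}(0)\ \ge\ \kappa\qquad\text{whenever }r\ge0\text{ and }g_{x,w}(r)\ge0. \tag{9}$$

Each pair $(x,w)$ therefore falls into one of two cases.

- **(A)** The function $g_{x,w}$ is negative on $[0,\infty)$. Then $\rho(x,w,\cdot)\equiv\infty$.
- **(B)** It has a first zero $r_0>0$. Then $g_{x,w}'\ge\kappa/r_0$ on $[r_0,\infty)$. Thus $g_{x,w}$ is an increasing bijection of $[r_0,\infty)$ onto $[0,\infty)$, with inverse $\rho(x,w,\cdot)$.

Writing $\rho$ for $\rho(x,w,s)$, define $a:M\to X'$ by

$$a(x,w,s):=\begin{cases}-\dfrac{\tilde f(\rho)}{g_{x,w}'(\rho)}\,D_xg(x,\mu+\rho Lw)&\text{if }\rho<\infty,\\[2mm] 0&\text{if }\rho=\infty.\end{cases} \tag{10}$$

**Lemma 3.1** *Under the assumptions of this subsection, $a$ is continuous for the norm of $X'$.*

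*Proof* In both cases (A) and (B), we have for every $r\ge0$

$$\rho(x,w,s)>r\iff g_{x,w}(r)<s,\qquad\quad \rho(x,w,s)<r\iff g_{x,w}(r)>s. \tag{11}$$

The conditions on $g$ define open subsets of $M$, so $\rho:M\to(0,\infty]$ is continuous. Since the denominator in (10) is positive by (9), $a$ is continuous on the open set $\{\rho<\infty\}$.

Put $\delta:=1+\|L\|$. As $L$ is invertible, there is $R$ such that $c\le\|\mu+rLw\|\le\delta r$ for all $r\ge R$ and $w\in\mathbb S^{n-1}$. By (7) and (9),

$$\|a(x,w,s)\|_{X'}\le\frac{c\,\tilde c}{\kappa}\,\rho^n\,\mathrm k(\rho^2)\,\psi(\delta\rho)\qquad\text{if }R\le\rho<\infty. \tag{12}$$

This bound tends to zero as $\rho\to\infty$, by (6). Since $\rho$ is continuous and $a$ vanishes on $\{\rho=\infty\}$, the map $a$ is continuous at the points of that set too. □

### 3.3 Differentiability of the Probability Function

We now prove the main theorem of [4].

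**Theorem 3.1** *Let $X$ be a Banach space, and let $g:X\times\mathbb R^n\to\mathbb R$ be continuously differentiable and convex in its second argument. Let $\xi\sim\mathcal E(\mu,\Sigma,\mathrm k)$ with $\mathrm k$ continuous. Suppose that $g(\bar x,\mu)<0$ and that the distribution-adapted growth condition holds at $\bar x$. Then $\varphi$ is continuously differentiable on a neighbourhood $\mathcal V$ of $\bar x$. For $x\in\mathcal V$ and $h\in X$,*

$$D\varphi(x)h=-\int_{\{w\in\mathbb S^{n-1}:\ \rho_w<\infty\}}\frac{\tilde f(\rho_w)\;D_xg(x,\mu+\rho_wLw)h}{D_zg(x,\mu+\rho_wLw)(Lw)}\,d\nu(w), \tag{13}$$

*where $\rho_w:=\sup\{r\ge0:\ g(x,\mu+rLw)\le0\}$.*

*Proof* Take $\mathcal V$ and $a$ as in Sect. 3.2. The right-hand side of (13) is $Q(x)h$, where

$$Q(x):=\int_{\mathbb S^{n-1}}a(x,w,0)\,d\nu(w).$$

By Lemma 3.1 and compactness of the sphere, $Q:\mathcal V\to X'$ is continuous. It therefore suffices to prove that

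$$\varphi(x+h)-\varphi(x)=\int_0^1Q(x+th)h\,dt\qquad\text{whenever }x,\ x+h\in\mathcal V, \tag{14}$$

because the right-hand side equals $Q(x)h+o(\|h\|)$.

Fix a continuous probability density $\theta$ on $\mathbb R$ that vanishes outside $[0,1]$. For $0<\varepsilon\le1$, put $\chi_\varepsilon(\tau):=\int_{\tau/\varepsilon}^\infty\theta(s)\,ds$. This is a $C^1$ function with values in $[0,1]$, equal to $1$ for $\tau\le0$ and to $0$ for $\tau\ge\varepsilon$. With $x_t:=x+th$, the fundamental theorem of calculus gives

$$\chi_\varepsilon(g(x+h,z))-\chi_\varepsilon(g(x,z))=\int_0^1b_t(z)\,dt,\qquad b_t(z):=-\frac1\varepsilon\,\theta\Big(\frac{g(x_t,z)}{\varepsilon}\Big)D_xg(x_t,z)h. \tag{15}$$

For each fixed $t$ and $w$, we have

$$\int_0^\infty b_t(\mu+rLw)\,\tilde f(r)\,dr=\int_0^1\theta(s)\,a(x_t,w,\varepsilon s)h\,ds. \tag{16}$$

Indeed, in case (A) both sides vanish, and in case (B) this is the substitution $\varepsilon s=g_{x_t,w}(r)$.

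The same identity holds with absolute values inside both integrals. By (5), it follows that $\mathbb E|b_t(\xi)|\le N\|h\|$, where $N$ is the maximum of $\|a\|$ on the compact set $[x,x+h]\times\mathbb S^{n-1}\times[0,1]$. Fubini's theorem thus applies to (15) at $z=\xi$. Together with (5) and (16), it gives

$$\mathbb E\big[\chi_\varepsilon(g(x+h,\xi))\big]-\mathbb E\big[\chi_\varepsilon(g(x,\xi))\big]=\int_0^1\!\int_{\mathbb S^{n-1}}\!\int_0^1\theta(s)\,a(x_t,w,\varepsilon s)h\;ds\,d\nu(w)\,dt.$$

Let $\varepsilon\to0$. On the left, $\chi_\varepsilon$ converges at every point to the indicator of $(-\infty,0]$. On the right, $a(x_t,w,\varepsilon s)$ converges to $a(x_t,w,0)$ and has norm at most $N$. Bounded convergence on both sides yields (14). □

The bounded case [4, Corollary 3.4] follows from the same argument.

**Corollary 3.2** *In Theorem 3.1, one may assume that $\{z:g(\bar x,z)\le0\}$ is bounded instead of assuming the growth condition.*

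*Proof* The growth condition served only to prove continuity of $a$ where $\rho=\infty$. Now $\rho(\bar x,\cdot,0)$ is finite. By continuity of $\rho$ and compactness of the sphere, we can shrink $\mathcal V$ so that every pair in $\mathcal V\times\mathbb S^{n-1}$ is in case (B). Then $\rho$ is finite on all of $M$. □

## 4 Application to the Control Problem

### 4.1 Pontryagin's Principle

We return to problem (4) and add two assumptions.

**(H$_G$)** We have $\xi\sim\mathcal E(\mu,\Sigma,\mathrm k)$ with $\mathrm k$ continuous, and $G$ satisfies the distribution-adapted growth condition at the control under consideration.

**(H$_M$)** The data of (H$_\ell$) satisfy $\mathbb E[C_\ell(1+\|\xi\|)^m]<\infty$.

Continuity of $\mathrm k$ is tacit in [4, Theorem 4.3], whose proof rests on the differentiability theorem. Assumption (H$_M$) is not made in [4]. It is used only for the running cost $\mathcal J_2$, and Sect. 4.2 shows that the principle is false without it.

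We first record the usual duality relation. Let $\boldsymbol\pi$ be the mild solution of $-\dot{\boldsymbol\pi}=A^*\boldsymbol\pi+\phi$ with $\boldsymbol\pi(T)=\pi_T$, where $\phi\in L^2([0,T];\mathbb H)$. Then, for a.e. $s$,

$$B^*(z)\boldsymbol\pi(s)=K_z(T-s)^*\pi_T+\int_s^TK_z(t-s)^*\phi(t)\,dt,$$

which also gives the meaning of the left-hand side when $B(z)$ is unbounded. This function has $L^2$-norm at most $C(1+\|z\|)(\|\pi_T\|+\|\phi\|_{L^1})$. By (3) and Fubini's theorem,

$$\langle\pi_T,(\Lambda_z\boldsymbol v)(T)\rangle+\int_0^T\langle\phi(t),(\Lambda_z\boldsymbol v)(t)\rangle\,dt=\langle B^*(z)\boldsymbol\pi,\boldsymbol v\rangle_{L^2}\qquad\text{for all }\boldsymbol v\in L^2. \tag{17}$$

**Theorem 4.1** *Let $\boldsymbol u$ be optimal for (4), with $G(\boldsymbol u,\mu)<0$. Assume (H$_S$), (H$_\Psi$), (H$_\ell$), (H$_G$) and (H$_M$). For $\eta\in\mathbb S^{n-1}$, put*

$$\rho_\eta:=\sup\{r\ge0:\ G(\boldsymbol u,\mu+rL\eta)\le0\},\qquad I_\rho:=\{\eta:\rho_\eta<\infty\}.$$

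*For $\eta\in I_\rho$, put*

$$\alpha(\eta):=\mu+\rho_\eta L\eta,\qquad \gamma(\eta):=\frac{-\tilde f(\rho_\eta)}{\big\langle\nabla\Psi(\mathcal G(\boldsymbol u,\alpha(\eta))(T)),\,\mathbf y_{L\eta}(T)\big\rangle},$$

*where $\dot{\mathbf y}_{L\eta}=A\mathbf y_{L\eta}+B_1(L\eta)\boldsymbol u+E_1(\cdot,L\eta)$ and $\mathbf y_{L\eta}(0)=0$. Define the adjoint states by*

$$-\dot{\boldsymbol p}_\eta=A^*\boldsymbol p_\eta,\qquad \boldsymbol p_\eta(T)=\gamma(\eta)\nabla\Psi(\mathcal G(\boldsymbol u,\alpha(\eta))(T)),$$

$$-\dot{\boldsymbol q}_\omega=A^*\boldsymbol q_\omega+\ell_x,\qquad \boldsymbol q_\omega(T)=0,$$

*and set*

$$\Phi:=\mathbb E\big[\ell_u+B^*(\xi)\boldsymbol q\big]+\int_{I_\rho}B^*(\alpha(\eta))\boldsymbol p_\eta\,d\nu(\eta), \tag{18}$$

*with $\ell_x$ and $\ell_u$ evaluated at $(t,\mathcal G(\boldsymbol u,\xi(\omega))(t),\boldsymbol u(t),\omega)$. Then $\Phi\in L^2$ and, for almost every $t\in(0,T)$,*

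$$\langle\Phi(t),\boldsymbol u(t)-v\rangle_{\mathbb U}\ge0\qquad\text{for all }v\in U. \tag{19}$$

The two averages in (18) are elements of $L^2$, defined through their scalar products with $\boldsymbol v\in L^2$. When the integrands are strongly measurable, in particular for separable spaces, Fubini's theorem identifies them with the averages taken at fixed $t$.

*Proof* By (3) and (H$_\Psi$), $G$ is continuously differentiable and convex in $z$, so Theorem 3.1 applies with $X=L^2$. The denominator of $\gamma(\eta)$ is $D_zG(\boldsymbol u,\alpha(\eta))(L\eta)$, which is positive by (9). For $\boldsymbol v\in L^2$, the chain rule and (17) give

$$\gamma(\eta)\,D_uG(\boldsymbol u,\alpha(\eta))\boldsymbol v=\langle\boldsymbol p_\eta(T),(\Lambda_{\alpha(\eta)}\boldsymbol v)(T)\rangle=\langle B^*(\alpha(\eta))\boldsymbol p_\eta,\boldsymbol v\rangle_{L^2}.$$

By (13), the second term of (18) is therefore the gradient of $\mathcal J_1$ at $\boldsymbol u$.

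The cost $\mathcal J_2$ is finite by (3), (H$_\ell$) and (H$_M$). For $|\tau|\le1$, the $\tau$-derivative of the integrand of $\mathcal J_2(\boldsymbol u+\tau\boldsymbol v)$ is bounded in absolute value by

$$C\,C_\ell\,(1+\|\xi\|)^m\,\big(1+\|\boldsymbol u(t)\|+\|\boldsymbol v(t)\|\big)^2,$$

with $C$ independent of $(\tau,t,\omega)$. This bound is integrable by (H$_M$). Dominated convergence and (17) yield

$$\frac{d}{d\tau}\mathcal J_2(\boldsymbol u+\tau\boldsymbol v)\Big|_{\tau=0}=\mathbb E\int_0^T\big(\langle\ell_x,\Lambda_\xi\boldsymbol v\rangle+\langle\ell_u,\boldsymbol v\rangle\big)\,dt=\mathbb E\,\langle\ell_u+B^*(\xi)\boldsymbol q,\boldsymbol v\rangle_{L^2}.$$

Moreover, $\|\ell_u+B^*(\xi)\boldsymbol q\|_{L^2}\le C\,C_\ell(1+\|\xi\|)^m$, so the first term of (18) also belongs to $L^2$. Since $\boldsymbol u$ is optimal and $\mathcal U$ is convex,

$$\langle\Phi,\boldsymbol v-\boldsymbol u\rangle_{L^2}\le0\qquad\text{for all }\boldsymbol v\in\mathcal U. \tag{20}$$

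We conclude by the standard projection argument. Let $\boldsymbol v(t)$ be the projection of $\boldsymbol u(t)+\Phi(t)$ onto $U$. The projection is nonexpansive, so $\boldsymbol v\in\mathcal U$. It is characterized by

$$\langle\boldsymbol u(t)+\Phi(t)-\boldsymbol v(t),\,v-\boldsymbol v(t)\rangle\le0\qquad\text{for all }v\in U. \tag{21}$$

Taking $v=\boldsymbol u(t)$, integrating and using (20), we obtain

$$\|\boldsymbol v-\boldsymbol u\|_{L^2}^2\le\langle\Phi,\boldsymbol v-\boldsymbol u\rangle_{L^2}\le0.$$

Thus $\boldsymbol v=\boldsymbol u$ almost everywhere, and (21) becomes (19). □

### 4.2 An Example on the Moment Condition

The following example satisfies all the hypotheses printed in [4, Theorem 4.3], but not its conclusion. It has no bearing on Theorem 3.1.

**Example 4.1** Let $\mathbb H=\mathbb U=\mathbb R$, $U=[0,1]$, $T=1$ and $\Psi\equiv-1$. Let $\xi$ be a standard Gaussian variable with density $f$, and consider the system $\dot{\mathbf x}=\xi\boldsymbol u$, $\mathbf x(0)=0$. Set

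$$W:=\frac{1}{\pi(1+\xi^2)f(\xi)},\qquad \ell(t,x,u,\omega):=\frac{1-t}{2}\,u-W(\omega)\frac{x^2}{1+x^2}.$$

Since $\mathbb E[W]=1$, assumption (H$_\ell$) holds with $m=1$ and $C_\ell=1+W$. Assumptions (H$_S$), (H$_\Psi$) and (H$_G$) are immediate, as are the polynomial bounds on $\Psi$ required in [4]. Assumption (H$_M$) fails.

Here $\mathcal J_1\equiv1$ and $I_\rho=\emptyset$. For $\boldsymbol u\in\mathcal U$, the state is $\xi y(t)$, where $y(t):=\int_0^t\boldsymbol u(s)\,ds\in[0,1]$. Partial fractions give

$$\mathbb E\Big[W\frac{\xi^2y^2}{1+\xi^2y^2}\Big]=\int_{\mathbb R}\frac{y^2z^2\,dz}{\pi(1+z^2)(1+y^2z^2)}=\frac{y}{1+y}\qquad(y\ge0).$$

Since $\int_0^1(1-t)\boldsymbol u(t)\,dt=\int_0^1y(t)\,dt$, it follows that

$$\mathcal J_2(\boldsymbol u)=\int_0^1\Big(\frac{y(t)}2-\frac{y(t)}{1+y(t)}\Big)dt\le0=\mathcal J_2(0).$$

Thus $\boldsymbol u=0$ is optimal. Along this control $\ell_x=0$, so $\boldsymbol q=0$ and $\Phi(t)=(1-t)/2$. Inequality (19) fails for $v=1$ at every $t<1$.

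## 5 Conclusion

Under the original hypotheses of [4, Theorem 3.3], the gradient formula follows from the continuity of its own integrand and the substitution (16). The increment formula (14) gives continuity, Fréchet differentiability and continuity of the derivative at once, with no need to differentiate the radius with respect to the decision. For the linear systems of [4], and under the moment condition (H$_M$), Pontryagin's principle then follows from adjoint duality and one projection.
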